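# A Gaussian CL$_s$ Method with Guaranteed 95% Coverage for Poisson Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian CL$_s$ method of Qian, Tan, Ling, Nakajima and Zhang sets exclusion limits from a likelihood ratio and its values on two Asimov data sets. Its justification requires large counts and a relatively small signal. We show that, in a disappearance search with known positive mean counts, both requirements can be removed by discarding the Standard Model Asimov data set. The resulting formula excludes a true signal with probability at most $\alpha$, for every $\alpha\le0.05$, any number of bins, any sample size and any size of the deficit. Whenever its value is at most $e^{-6}$, it is also an upper bound on the exact CL$_s$ value, and the constant $e^{-6}$ is optimal. An explicit modification extends both results to signals with excesses. Nuisance parameters can be handled by a maximization, which has no asymptotic cost in regular models. The proofs rest on a comparison between the exact CL$_s$ value and a posterior probability.

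## I. Introduction

Most searches for physics beyond the Standard Model end with an exclusion limit. In the CL$_s$ approach [1, 2], each new physics hypothesis $H_1$ is compared with the Standard Model $H_0$, and is excluded when a ratio of two tail probabilities is at most $\alpha$, usually $0.05$. A true hypothesis is then excluded with probability at most $\alpha$. We refer to this property as *coverage*.

Computing the two tails at every point of a parameter space is expensive. Qian et al. [3] therefore replace the distributions of the log-likelihood ratio statistic $\Delta T$ by two Gaussians. Each Gaussian is determined by the value of $\Delta T$ on an Asimov data set [4], in which all observations equal their means. Their derivation assumes a smooth model (condition CD1), large counts in every bin (CD2), and a small relative difference between the two predictions (CD3). When these conditions fail, they recommend simulation.

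An exclusion limit can have coverage even if the approximation behind it is poor. This suggests a question: *is there a Gaussian CL$_s$ formula that has coverage without CD2 and CD3?*

The published formula does not, as we show by examples. Our main result is that a simpler one does. Suppose that the mean counts are known and positive, and that $H_1$ predicts no more events than $H_0$ in any bin. Let $D=|\overline{\Delta T_{H_1}}|$ be the absolute value of $\Delta T$ on the Asimov data set of $H_1$. Define

$$
G=\bar\Phi\!\left(\frac{\Delta T+D}{2\sqrt D}\right)\Big/\ \bar\Phi\!\left(\frac{\Delta T-D}{2\sqrt D}\right), \tag{1}
$$

where $\bar\Phi=1-\Phi$ is the standard Gaussian tail. Theorem 1 states that $\mathrm{Prob}_{H_1}(G\le\alpha)\le\alpha$ for every $\alpha\le0.05$. There is no error term and no continuity correction.

Our second result compares $G$ with the exact CL$_s$ value. Theorem 2 states that $G$ is an upper bound whenever $G\le e^{-6}\approx0.25\%$, and that no larger constant has this property. Both theorems are proved for an extension of Eq. (1) that allows excesses as well as deficits.

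Earlier work falls into three groups.

- **Asymptotic results.** The formulae of Refs. [3, 4] hold for large samples. Higher-order corrections [5, 6] improve such formulae without guaranteeing coverage, and coverage in sterile neutrino searches has been checked by simulation [7].
- **Finite-sample tail bounds.** Gaussian bounds with no lost factor are known for a single Poisson or binomial count [8, 9]. For weighted sums of counts there are Berry–Esseen bounds [10], which have an additive error, and Chernoff bounds (see Ref. [11] for a recent treatment). Markov's inequality for the likelihood ratio [12] also gives coverage. The last two are inefficient even in the Gaussian limit: a median 95% exclusion needs $D\ge5.99$, whereas Eq. (1) needs $D\ge3.84$, as does the exact CL$_s$.
- **Moment matching.** The Fay–Feuer interval for weighted Poisson sums [13] was long conjectured to have coverage. This was recently disproved [14].

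To our knowledge, coverage at every sample size has not previously been proved for a Gaussian CL$_s$ formula with multiple bins.

Sec. II reviews the published method. Sec. III states and proves the two theorems. Sec. IV gives the resulting procedure and treats nuisance parameters. Sec. V contains examples, and Secs. VI and VII give a discussion and a summary.

## II. The Gaussian CL$_s$ method based on two Asimov data sets

The data are independent Poisson counts $N_1,\dots,N_n$, with means $\mu_i>0$ under $H_0$ and $\nu_i>0$ under $H_1$. The means are known until Sec. IV B. We also allow an independent Gaussian measurement with known covariance. Let $v\ge0$ be the chi-square distance between its two predicted means, with $v=0$ if there is no such measurement. We assume that the two hypotheses differ.

Let $\Delta T$ be twice the logarithm of the likelihood ratio of $H_0$ to $H_1$, and put $y_i=\log(\mu_i/\nu_i)$. Let $\overline{\Delta T_H}$ be the value of $\Delta T$ on the Asimov data set of $H$. We work with the centered statistic

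$$
X=\tfrac12\left(\Delta T-\overline{\Delta T_{H_1}}\right)=\sum_i y_i(N_i-\nu_i)+\sqrt v\,Z,
$$

where $Z$ is standard Gaussian under $H_1$. The symbol $\mathrm E$ denotes expectation under $H_1$. We have

$$
K(t):=\log \mathrm E\,e^{tX}=\sum_i\nu_i\left(e^{ty_i}-1-ty_i\right)+\tfrac12vt^2 .
$$

The likelihood ratio is $e^{X-K(1)}$, and $\overline{\Delta T_{H_1}}=-2K(1)$.

The exact CL$_s$ value of an observation $X_{\rm obs}$ is

$$
\mathrm{CL}_s=\frac{\mathrm{Prob}_{H_1}(X\ge X_{\rm obs})}{\mathrm{Prob}_{H_0}(X\ge X_{\rm obs})}.
$$

Ref. [3] approximates it by

$$
G_{\rm pub}=\bar\Phi\!\left(\frac{\Delta T-\overline{\Delta T_{H_1}}}{2|\overline{\Delta T_{H_1}}|^{1/2}}\right)\Big/\ \bar\Phi\!\left(\frac{\Delta T-\overline{\Delta T_{H_0}}}{2|\overline{\Delta T_{H_0}}|^{1/2}}\right). \tag{2}
$$

Eq. (1) is obtained by replacing $\overline{\Delta T_{H_0}}$ with $-\overline{\Delta T_{H_1}}$. These two numbers agree to leading order under CD3.

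## III. The Gaussian CL$_s$ method based on one Asimov data set

### A. Definition and main results

Define

$$
\sigma^2=2\sum_{y_i>0}\nu_i(e^{y_i}-1-y_i)+\sum_{y_i<0}\nu_iy_i^2+v,\qquad \delta=\max(0,-y_1,\dots,-y_n), \tag{3}
$$

and

$$
x=X_{\rm obs}-\delta,\qquad z=\frac x\sigma,\qquad G=\frac{\bar\Phi(z)}{\bar\Phi(z-\sigma)}. \tag{4}
$$

In a *disappearance search*, all $y_i\ge0$. Then $\delta=0$ and $\sigma^2=D$, so Eq. (4) is Eq. (1). In general, the shift $\delta$ amounts to adding one event to the bin with the largest relative excess. A similar device appears in Ref. [13].

**Theorem 1 (coverage).** *For every experiment described in Sec. II and every $0<\alpha\le0.05$,*

$$
\mathrm{Prob}_{H_1}(G\le\alpha)\le\alpha .
$$

*The supremum of the left side over single-bin disappearance searches equals $\alpha$.*

Let $\phi$ be the standard Gaussian density. For $z>0$, put

$$
L=L(z)=-\log\frac{z\bar\Phi(z)}{\phi(z)}=-\log\int_0^\infty e^{-u-u^2/(2z^2)}\,du .
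$$

This function is positive and decreasing, and Jensen's inequality gives $L\le z^{-2}$.

**Theorem 2 (comparison with the exact value).** *For the experiments described in Sec. II, the following hold.*

1. *If $x>0$, then $\dfrac{\mathrm{CL}_s}{1-\mathrm{CL}_s}\le e^{L(z)}\dfrac{G}{1-G}$.*
2. *If $x\ge6$ and $z\ge5/4$, then $\mathrm{CL}_s\le G$. Both conditions hold whenever $G\le e^{-6}$.*
3. *For every $\alpha\in(e^{-6},1)$, some single-bin disappearance search has an outcome with $\mathrm{CL}_s>G=\alpha$. Its mean counts can be taken arbitrarily large and its relative deficit arbitrarily small.*

### B. Proofs

#### 1. CL$_s$ as a posterior probability

Fix $x>0$ and write $b=\sigma^2/2$. For a nonnegative function $k$, define

$$
J_-(k)=\int_{-\infty}^0e^{tx-k(t)}dt,\qquad J_+(k)=\int_0^1e^{tx-k(t)}dt .
$$

Let $J_\pm^G$ be these integrals for $k(t)=bt^2$. Completing the square gives

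$$
\frac G{1-G}=\frac{J^G_-}{J^G_+},\qquad J_-^G=\frac{e^{-L}}x. \tag{5}
$$

The first identity holds for all real $x$. It shows that, at fixed $\sigma$, $G$ decreases strictly from 1 to 0 as $x$ increases.

Let $Q_t$ be the distribution with density $e^{tX-K(t)}$ relative to $H_1$. Thus $Q_0$ is the distribution under $H_1$ and $Q_1$ is that under $H_0$. The ratio $J_-(K)/J_+(K)$ is the posterior odds of $t<0$, evaluated at $X=x$, for a flat prior on $t\le1$.

For a single count or a Gaussian measurement, CL$_s$ is known to equal a posterior probability [15, 16]. The next lemma shows that a one-sided version holds for any number of bins.

**Lemma 1.** *Let $\mathcal E=\{X\ge x+\delta\}$, $a=Q_0(\mathcal E)$, $\pi=Q_1(\mathcal E)$ and $M_0=\mathrm E[X;\mathcal E]$. Then*

$$
a\le M_0J_-(K),\qquad \pi-a\ge M_0J_+(K). \tag{6}
$$

*Both are equalities for a single-bin disappearance search with $v=0$, if $x$ is a possible value of $X$.*

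*Proof.* Under $Q_t$, the counts are independent Poisson variables with means $\nu_ie^{ty_i}$, and $\sqrt vZ$ has mean $vt$ and variance $v$. For a bounded function $h$ of a Poisson count $N$, the derivative of the expectation of $h(N)$ with respect to the mean is the expectation of $h(N+1)-h(N)$. Hence

$$
\frac d{dt}Q_t(\mathcal E)=\sum_i\nu_i|y_i|e^{ty_i}Q_t(\mathcal B_i)+vf_t(x+\delta).
$$

Here $\mathcal B_i$ is the event that exactly one of $X$ and $X+y_i$ is at least $x+\delta$, and $f_t$ is the density of $X$ under $Q_t$. The last term is absent if $v=0$.

The right side equals $e^{tx-K(t)}M(t)$, where

$$
M(t)=\sum_i\nu_i|y_i|\,\mathrm E\big[e^{t(X+y_i-x)};\mathcal B_i\big]+vf_0(x+\delta)e^{t\delta}.
$$

On $\mathcal B_i$ we have $X+y_i\ge x$. Indeed, $X+y_i\ge x+\delta$ if $y_i>0$, while $X\ge x+\delta$ and $y_i\ge-\delta$ if $y_i<0$. So $M$ is nondecreasing. Also $M(0)=M_0$, because $K'(0)=0$.

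Since $K\ge0$, we have $Q_t(\mathcal E)\le e^{tx}\to0$ as $t\to-\infty$. Integrating the derivative over $(-\infty,0]$ and over $[0,1]$ gives Eq. (6). In the single-bin case, $X+y_1=x$ on $\mathcal B_1$, so $M$ is constant. ∎

Define

$$
F=\log\frac{J_-(K)}{J_-^G}-\log\frac{J_+(K)}{J_+^G}.
$$

If $a>0$, Eqs. (5) and (6) give

$$
\frac a{\pi-a}\le e^F\frac G{1-G}. \tag{7}
$$

At $x=X_{\rm obs}-\delta$, the left side is $\mathrm{CL}_s/(1-\mathrm{CL}_s)$.

#### 2. Comparison with the Gaussian integrals

For a disappearance search, both $J_-(K)$ and $J_+(K)$ are at least their Gaussian counterparts, so the two gains must be compared.

Let $\langle\cdot\rangle$ denote the average over $t\in[0,1]$ with weight $e^{xt-bt^2}$. Put

$$
g_j(t)=t^2(1-t^j),\qquad P_j=b\langle g_j\rangle\quad(j=1,2),\qquad U=\left(1+\frac3x\right)L .
$$

**Lemma 2.** *We have $K(1)\le b$, $J_+(K)\ge J_+^G$ and $F\le L$. Moreover,*

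$$
F\le p\,(U-P_1)+q\,(L-P_2) \tag{8}
$$

*for some $p,q\ge0$ with $p+q\le1$ and $4p\le1+2q$. In particular, $F\le0$ if $U\le P_1$.*

*Proof.* Obtain $\tilde K$ from $K$ by replacing each term having $y_i<0$ with $\nu_iy_i^2t^2/2$. The expression $e^u-1-u-u^2/2$ has the sign of $u$. So $K\ge\tilde K$ for $t\le0$ and $K\le\tilde K$ for $t\ge0$. Therefore

$$
J_-(K)\le J_-(\tilde K),\qquad J_+(K)\ge J_+(\tilde K),\qquad K(1)\le\tilde K(1)=b .
$$

Let $\rho$ be the measure with mass $\nu_iy_i^2$ at each $y_i>0$ and mass $v+\sum_{y_i<0}\nu_iy_i^2$ at zero. Taylor's formula gives the standard factorization (cf. Ref. [11])

$$
\tilde K(t)=bt^2\kappa(t),\qquad \kappa(t)=\frac1b\int\!\!\int_0^1(1-u)e^{tuy}\,du\,\rho(dy)=\sum_{j\ge0}p_jt^j,
$$

where $p_j=\int y^j\rho(dy)/(b\,(j+2)!)$. The function $\kappa$ is positive, nondecreasing and convex on the real line, and $\sum_jp_j=1$.

Take $p=p_1$ and $q=1-p_0-p_1$. The inequality $\int(y-2)^2\rho(dy)\ge0$ reads $3p_1\le p_0+3p_2$. Since $p_2\le q$, this gives $4p\le1+2q$.

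*The integral over $[0,1]$.* Here $\kappa(t)\le p_0+pt+qt^2$, so $bt^2-\tilde K\ge b(pg_1+qg_2)$. Jensen's inequality gives

$$
\log\frac{J_+(\tilde K)}{J_+^G}\ge pP_1+qP_2\ge0. \tag{9}
$$

*The integral over $(-\infty,0]$.* Let $r$ be the average of $\kappa(-s)$ over $s>0$ with weight $s^2e^{-xs}$. Then $0<r\le1$. Convexity gives $\kappa(-s)\ge p_0-ps$, so $r\ge p_0-3p/x$.

Both $\kappa(-s)$ and $e^{-\tilde K(-s)}$ are nonincreasing in $s>0$. Chebyshev's integral inequality therefore gives

$$
\int_0^\infty\big(\tilde K(-s)-rbs^2\big)\,e^{-xs-\tilde K(-s)}ds\ge0 .
$$

Together with $e^{-A}\ge e^{-B}(1+B-A)$, this shows that $J_-(\tilde K)\le J_-(rbt^2)$. By Hölder's inequality and Eq. (5),

$$
J_-(rbt^2)\le(J_-^G)^r\,x^{-(1-r)}=J_-^G\,e^{(1-r)L}.
$$

Now use Eq. (9) and $1-r\le\min\{1,\ p(1+3/x)+q\}$ to obtain both bounds on $F$. The last assertion follows from $L\le U$ and $P_1\le P_2$. ∎

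Apart from $p$ and $q$, the bound (8) depends only on $x$ and $b$. The following estimates are proved in Appendix A.

**Lemma 3.**

- (a) *If $b\le x\le6$, then $P_1\ge b/12$ and $P_2\ge2b/15$.*
- (b) *If $b\le x$ and $x\ge6$, then $P_1\ge(1+3/x)/z^2$.*
- (c) *If $b\ge x$, then $P_1\ge\min(x,6)/12$.*

#### 3. Proof of Theorem 2

*Part 1.* This follows from Eq. (7) and $F\le L$.

*Part 2.* Suppose $x\ge6$ and $z\ge5/4$. If $b\le x$, then $U\le P_1$ by Lemma 3(b) and $L\le z^{-2}$. If $b\ge x$, then $L\le L(5/4)<0.325$, so $U<1/2\le P_1$ by Lemma 3(c). Thus

$$
x\ge6,\ z\ge5/4\quad\Longrightarrow\quad U\le P_1\ \text{ and }\ F\le0. \tag{10}
$$

Eq. (7) then gives $\mathrm{CL}_s\le G$.

Next suppose $G\le e^{-6}$. Since $\bar\Phi(z)\le G$, we have $z>5/4$. If $x<6$, increase $x$ to 6 at fixed $\sigma$. At the new point, $G<e^{-6}$ and $z>5/4$. There, Jensen's inequality and Eq. (10) give

$$
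\frac{e^6-1}6=J_+^G\langle e^{bt^2}\rangle\ge J_+^Ge^{P_1}\ge J_+^Ge^L=\frac{J_+^G}{6J_-^G}.
$$

By Eq. (5) this says $G\ge e^{-6}$, a contradiction. Hence $x\ge6$.

*Part 3.* Take one bin with $v=0$, $y>0$ and $\nu=b/(e^y-1-y)$. Hold $x$ and $b$ fixed and let $y\to0$. Then $\kappa(t)=1-y(1-t)/3+O(y^2)$, so

$$
F=\frac{by}3\big(\langle g_1\rangle_--\langle g_1\rangle\big)+o(y). \tag{11}
$$

Here $\langle\cdot\rangle_-$ is the average over $t<0$ with weight $e^{xt-bt^2}$. Differentiation under the integrals is justified by domination by a polynomial times $e^{xt}$.

At $b=0$, integration by parts gives

$$
\langle g_1\rangle_-=\frac2{x^2}+\frac6{x^3},\qquad \langle g_1\rangle=\frac2{x^2}+\frac6{x^3}+\frac{x-6}{x^2(1-e^{-x})}. \tag{12}
$$

As $b\to0$ we have $G\to e^{-x}$, so the solution $x$ of $G=\alpha$ tends to $\log(1/\alpha)\in(0,6)$. We can therefore fix a small $b>0$ and an $x$ for which $G=\alpha$ and the bracket in Eq. (11) is positive. Then $F>0$ for all small $y$.

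The quantity $\nu+x/y$ is continuous in $y$ and tends to infinity as $y\to0$. It is thus an integer for arbitrarily small $y$. For such $y$, the number $x$ is a possible value of $X$, Eq. (7) is an equality, and $\mathrm{CL}_s>G$. ∎

#### 4. Proof of Theorem 1

By Theorem 2, $G$ can be smaller than the exact CL$_s$ at the 5% level. Coverage survives because an experiment for which this happens has limited power.

Choose $x$ so that $G=\alpha$. Then $z>1.644$, and the exclusion event is the event $\mathcal E$ of Lemma 1. We must show that $a\le\alpha$, and we may assume $a>0$. Also $a<1$, because $\mathrm EX=0$.

Put $\tau=(1-\pi)/(1-a)$, so that $\pi-a=(1-a)(1-\tau)$. Eq. (7) becomes

$$
\frac a{1-a}\le(1-\tau)e^F\frac\alpha{1-\alpha}.
$$

It suffices to prove $(1-\tau)e^F\le1$. By Eq. (10), we may assume $x<6$.

*Step 1: bounds on $L$ and $U$.* The function $G=\bar\Phi(z)/\Phi(\sigma-z)$ decreases in each of $z$ and $\sigma$. In each row of Table I, its value at $z_0$ and the upper end of the range of $\sigma$ exceeds $0.05$. Hence $z>z_0$ and $L\le L(z_0)$ throughout that range. Moreover $x\ge\sigma_{\min}z_0$, which gives the last column.

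**Table I.** Bounds valid when $G\le0.05$.

| Range of $\sigma$ | $z_0$ | $G(z_0,\sigma_{\max})>$ | $L(z_0)<$ | $U<$ |
|---|---|---|---|---|
| $[2.9,\infty)$ | 1.644 | 0.05008 | 0.2266 | 0.3692 |
| $[2.5,\,2.9]$ | 1.70 | 0.0503 | 0.2163 | 0.3690 |
| $[2.15,\,2.5]$ | 1.76 | 0.0508 | 0.2060 | 0.3694 |
| $[1.7,\,2.15]$ | 1.87 | 0.0503 | 0.1889 | 0.3672 |
| $(0,\,1.7]$ | 2.10 | 0.0518 | 0.1591 | not needed |

*Step 2: a lower bound on $\tau$.* We have $\tau=\mathrm E[e^{X-K(1)}\mid\mathcal E^c]$ and $\mathrm E[X\mid\mathcal E^c]=-M_0/(1-a)$. By Lemmas 1 and 2 and Eq. (5),

$$
\frac{M_0}{1-a}\le\frac1{J_+^G}=\frac\alpha{1-\alpha}\,xe^L\le\frac{6\,e^{0.227}}{19}<0.4 .
$$

Jensen's inequality and $K(1)\le b$ now give

$$
\tau\ge e^{-b-0.4}>0.67\,e^{-b}. \tag{13}
$$

*Step 3: three cases.*

If $\sigma\le1.7$, then $\tau\ge e^{-1.845}>0.157$ and $F\le L<0.16$. So $(1-\tau)e^F<0.99$.

If $\sigma>1.7$ and $b\ge x$, then $\sigma\ge2z$ and $x\ge2z^2>5.4$. Lemma 3(c) gives $P_1>0.45>U$, so $F\le0$.

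If $\sigma>1.7$ and $b\le x$, then Eq. (8), Lemma 3(a) and Table I give

$$
F\le p\left(0.37-\frac b{12}\right)+q\left(0.23-\frac{2b}{15}\right).
$$

The allowed pairs $(p,q)$ form the polygon with vertices $(0,0)$, $(\frac14,0)$, $(\frac12,\frac12)$ and $(0,1)$. Hence

$$
F\le\max\left\{0,\ \frac{4.44-b}{48},\ \frac{13}{120}\Big(\frac{36}{13}-b\Big),\ \frac2{15}(1.725-b)\right\}.
$$

By $u\le e^{u-1}$, the last three entries are at most $0.65e^{-b}$, $0.64e^{-b}$ and $0.28e^{-b}$. Eq. (13) gives $F\le\tau$, so $(1-\tau)e^F\le e^{F-\tau}\le1$. This proves coverage.

*Sharpness.* In a single bin, let $y\downarrow0$ at fixed $\sigma$. Then $X$ converges in distribution to $N(0,\sigma^2)$, and the exclusion probability tends to $\bar\Phi(z)=\alpha\,\Phi(\sigma-z)$. As $\sigma\to\infty$, the threshold $z$ decreases, so this limit tends to $\alpha$. ∎

**Remarks and implications**

1. The extension to excesses is a small change under CD3. The shift $\delta$ is at most the largest relative excess. Jensen's inequality applied to $2\int_0^1(1-u)e^{uy}du$ gives $D\le\sigma^2\le e^{\delta/3}D$.
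2. It matters which Asimov data set is kept. Take one bin with fixed $y>0$ and let $\nu\to\infty$. The difference $\overline{\Delta T_{H_0}}-D$ is positive and of order $\nu$, while $\Delta T$ fluctuates on the scale $\sqrt\nu$. Using $\overline{\Delta T_{H_0}}$ in place of $D$ in Eq. (1) would exclude the true signal with probability tending to one.
3. The shift cannot be omitted. Take one bin with $\nu=2.8$ and let $\mu\to0$. Without the shift, the outcome $N=0$ would give $G\to\bar\Phi(\sqrt{2.8})\approx0.047$. This outcome has probability $e^{-2.8}\approx0.061$.

## IV. Setting exclusion sets

### A. Known mean counts

At each point of the new physics parameter space, proceed as follows.

1. Compute $\Delta T$ for the observed data and for the Asimov data set of $H_1$. Half their difference is $X_{\rm obs}$.
2. Compute $\sigma^2$ and $\delta$ from Eq. (3). For a disappearance search they are $D$ and zero.
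3. Exclude the point at the 95% level if Eq. (4) gives $G\le0.05$.

To combine independent experiments, add their values of $X_{\rm obs}$, add their values of $\sigma^2$, and take the largest $\delta$. The combined experiment is again of the form in Sec. II, so both theorems apply to it.

### B. Nuisance parameters

Let the means be $\mu(\eta)$ under $H_0$ and $\nu(\zeta)$ under $H_1$. Before seeing the data, assign a reference value $\eta(\zeta)$ to each $\zeta$. The natural choice is the $H_0$ fit to the Asimov data set of $(H_1,\zeta)$. Let $G(\zeta)$ be Eq. (4) for this pair, with $G(\zeta)=1$ if the two predictions coincide.

Following Berger and Boos [17], let $C$ be a confidence set for $\zeta$ that has coverage at least $1-\gamma$ under $H_1$, where $0\le\gamma<\alpha\le0.05$. Exclude $H_1$ if

$$
G(\zeta)\le\alpha-\gamma\quad\text{for all }\zeta\in C. \tag{14}
$$

A false exclusion requires that the true $\zeta$ either lies outside $C$ or has $G(\zeta)\le\alpha-\gamma$. By Theorem 1 this has probability at most $\alpha$. No smoothness is needed, and the number of nuisance parameters is arbitrary.

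In a regular large-sample problem, this rule recovers the published method. To state this precisely, fix $n$, take $v=0$, and let the mean counts be $m\lambda(\beta,\zeta)$ with exposure $m\to\infty$. Assume the following.

- The function $\lambda$ is positive and twice continuously differentiable, and $\zeta$ ranges over a fixed compact subset of a Euclidean space.
- The map $\lambda(\beta_0,\cdot)$ is injective. Its Jacobian $B$ has full column rank at the true value $\zeta^*$, which is an interior point.
- The hypotheses are $H_0:\beta=\beta_0$ and $H_1:\beta=\beta_0+h/\sqrt m$. The vector $d=\partial_\beta\lambda(\beta_0,\zeta^*)h$ is not in the range of $B$.

Use the natural choice of $\eta(\zeta)$ and set $\gamma=1/\log m$. Let $C$ be the set of $\zeta$ whose Pearson chi-square under $H_1$ is at most $n/\gamma$. It has the required coverage by Markov's inequality.

**Proposition 1.** *Under these assumptions, compute $G_{\rm pub}$ from the profiled statistic of Ref. [3], with Asimov data sets at $\zeta^*$. Under either hypothesis, $C$ is nonempty with probability tending to one, and $\sup_{\zeta\in C}|G(\zeta)-G_{\rm pub}|\to0$ in probability.*

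The proof is in Appendix B.

## V. An example: a search with one bin

A single bin shows that Theorem 1 does not hold for the published formula. The examples below violate CD2 and CD3, so they do not contradict Ref. [3].

### A. Disappearance

**Table II.** Values obtained when one event is observed.

| $\nu$ | $\mu$ | $\mathrm{Prob}_{H_1}(N\ge1)$ | exact $\mathrm{CL}_s$ | $G_{\rm pub}$ | $G$ |
|---|---|---|---|---|---|
| 0.075 | 0.75 | 0.0723 | 0.137 | 0.0486 | 0.128 |
| 0.01 | 0.05 | 0.00995 | 0.204 | $4.1\times10^{-6}$ | 0.202 |
| 0.2 | 3 | 0.1813 | 0.191 | 0.162 | 0.178 |

In the first row, $G_{\rm pub}<0.05$ for both $N=1$ and $N=2$. The published 95% rule therefore excludes the true signal at least 7.2% of the time.

The second row shows that the relative failure grows at stricter levels. Keep $\mu=5\nu$ and let $\nu\to0$. For $N=1$ and $y=\log5$, Eq. (2) gives

$$
\log G_{\rm pub}=-\frac c\nu+O(1),\qquad c=\frac{y^2}4\left(\frac1{4-y}-\frac1{5y-4}\right)>0.11 .
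$$

Choose $\nu=0.11/\log(1/\alpha)$. For all small $\alpha$, the published rule then has false exclusion probability at least $0.1/\log(1/\alpha)$. By Theorem 1, that of Eq. (1) is at most $\alpha$.

The third row shows that Theorem 1 needs a restriction on the level. At $\alpha=0.18$, the rule based on $G$ has false exclusion probability $0.1813$.

### B. Appearance

Fix $\nu$, let $\mu\to0$, and observe $N=0$. The numerator of Eq. (2) tends to zero and its denominator tends to $1/2$. The published rule eventually excludes on this outcome, which has probability $e^{-\nu}$. Since $\nu$ can be arbitrarily small, the supremum of its false exclusion probability is one at every level. Eq. (4) has coverage in all these experiments for $\alpha\le0.05$.

## VI. Discussion

Theorem 1 covers the 95% level used in Ref. [3] and all stricter levels. The largest $\alpha_0$ such that coverage holds for all $\alpha\le\alpha_0$ lies between $0.05$ and $0.18$. We have not determined it, and in particular we have not proved coverage at the 90% level. At that level, part 1 of Theorem 2 bounds the false exclusion probability by 13.3%.

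The theorems concern the Poisson likelihood version of $\Delta T$. They make no claim about the Pearson or Neyman versions.

With nuisance parameters, the guarantee applies to the rule (14), which requires a maximization over $C$. We do not claim finite-sample coverage when a profiled statistic is simply inserted into Eq. (1).

Finally, coverage does not imply accuracy. For appearance searches with a large signal-to-background ratio, the shift $\delta$ can make $G$ much larger than the exact value. Direct computation [1] then gives stronger limits.

## VII. Summary

For Poisson disappearance searches with known positive means, the Gaussian CL$_s$ formula built from the signal Asimov data set alone has coverage for every $\alpha\le0.05$. Neither large counts nor a small signal is required. The formula bounds the exact CL$_s$ from above whenever its value is at most $e^{-6}$, and this constant is optimal. An explicit change of width and a shift by one event extend both results to signals with excesses. Maximization over nuisance parameters preserves coverage and agrees asymptotically with the published method in regular models.

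## Appendices

### A. Proof of Lemma 3

*An interpolation property.* Let $g$ be $g_1$ or $g_2$. Suppose one of $x,b$ varies over an interval while the other is fixed. We claim that $\langle g\rangle$ is at least the smaller of its two endpoint values, which we call $c$. This is an instance of the variation-diminishing property of exponential kernels [18], and it has a short direct proof.

The weights along the interval have the form $w(t)\xi(t)^\ell$ with $0\le\ell\le1$, where $\xi$ is positive and strictly monotone. Since $g$ is unimodal, the set $\{g>c\}$ is an interval $(t_1,t_2)$. Let $A_0+A_1\xi$ be the line meeting the concave function $\xi^\ell$ at $\xi(t_1)$ and $\xi(t_2)$. Then $A_0,A_1\ge0$, and

$$
(g-c)\,\xi^\ell\ge(g-c)(A_0+A_1\xi)\quad\text{on }[0,1].
$$

The integral of the right side against $w$ is nonnegative, which proves the claim.

*The line $b=0$.* At $x=0$, the averages of $g_1$ and $g_2$ are $1/12$ and $2/15$. At $x=6$, Eq. (12) gives $\langle g_1\rangle=1/12$, and integration by parts gives

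$$
\langle g_2\rangle=\frac{4e^6-1}{27(e^6-1)}>\frac2{15}.
$$

By interpolation, $\langle g_1\rangle\ge1/12$ and $\langle g_2\rangle\ge2/15$ for $0\le x\le6$. For $x\ge6$, Eq. (12) gives $\langle g_1\rangle\ge2/x^2+6/x^3$, and this lower bound is at most $1/12$.

*The line $b=x$.* Put $\omega=t(1-t)\le1/4$. The weight $e^{x\omega}$ is symmetric under $t\mapsto1-t$. Symmetrizing turns $g_1$ into $\omega/2$ and $g_2$ into $\omega-\omega^2$. Both increase with $\omega$, as does the weight. By Chebyshev's integral inequality, their averages are at least the uniform averages $1/12$ and $2/15$.

*Parts (a) and (b).* Interpolate in $b$ between the two lines. For (b), use $z^2=x^2/(2b)$.

*Part (c).* Integration by parts gives

$$
P_1=\tfrac12\big\langle1-2t+xt(1-t)\big\rangle .
$$

Let $\psi(t)=\frac12[1-2t+xt(1-t)]-\min(x,6)/12$. This function is concave, with $\psi(0)\ge0>\psi(1)$. It is therefore nonnegative up to some $t_1$ and nonpositive afterwards. For $b\ge x$,

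$$
\int_0^1\psi\,e^{xt-bt^2}dt\ \ge\ e^{-(b-x)t_1^2}\int_0^1\psi\,e^{xt-xt^2}dt\ \ge\ 0 .
$$

The last step holds because $P_1\ge x/12$ on the line $b=x$. ∎

### B. Proof of Proposition 1

Write $\lambda^*=\lambda(\beta_0,\zeta^*)$ and use the inner product $(u,w)=\sum_iu_iw_i/\lambda_i^*$. Let $\Pi$ be the projection onto the orthogonal complement of the range of $B$. Put $s=\Pi d\ne0$, $d_0=0$ and $d_1=d$. Compactness, injectivity and the rank condition give a constant $c>0$ such that

$$
|\lambda(\beta_0,\zeta)-\lambda^*|\ge c\,|\zeta-\zeta^*|\quad\text{for all }\zeta. \tag{15}
$$

Consider fitting $H_j$ to a data vector $m\lambda^*+\sqrt m\,w$, where $w=O(\sqrt{\log m})$. Comparison with $\zeta^*$ shows that the minimal Poisson deviance $T^{\min}_{H_j}$ is $O(\log m)$. The fitted means are thus within $O(\sqrt{m\log m})$ of the data. By Eq. (15), the fitted parameter is within $O(\sqrt{(\log m)/m})$ of $\zeta^*$, so it is interior for large $m$. Linearizing the likelihood equations gives, uniformly over such $w$,

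$$
\text{data}-\text{fit}=\sqrt m\,\Pi(w-d_j)+O(\log m),\qquad T^{\min}_{H_j}=|\Pi(w-d_j)|^2+o(1). \tag{16}
$$

Under either hypothesis, $W=(N-m\lambda^*)/\sqrt m$ is bounded in probability. Eq. (16) gives

$$
\Delta T=|s|^2-2(s,W)+o_p(1),\qquad \overline{\Delta T_{H_0}}\to|s|^2,\qquad \overline{\Delta T_{H_1}}\to-|s|^2 .
$$

With probability tending to one, $\zeta^*\in C$ and, by Eq. (15), $\xi=\sqrt m(\zeta-\zeta^*)$ is $O(\sqrt{\log m})$ uniformly over $\zeta\in C$. For these $\zeta$,

$$
\nu(\zeta)=m\lambda^*+\sqrt m\,(d+B\xi)+O(\log m).
$$

Applying Eq. (16) to this Asimov data set gives $\nu(\zeta)-\mu(\eta(\zeta))=\sqrt m\,s+O(\log m)$. Hence

$$
y_i=-\frac{s_i}{\lambda_i^*\sqrt m}+O\!\left(\frac{\log m}m\right).
$$

Since $(s,B\xi)=0$, it follows that, uniformly over $C$,

$$
\delta\to0,\qquad\sigma^2\to|s|^2,\qquad X=|s|^2-(s,W)+o_p(1).
$$

Substituting into Eqs. (2) and (4) gives the same continuous function of $(s,W)$, up to $o_p(1)$. ∎
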